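# Reconciling Model Multiplicity Without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Ngo and Wu showed how to reconcile two predictive models so that they recommend nearly the same actions and downstream decision-makers lose little. Two parties who run their procedure on separate data, however, can again disagree about every individual. We show that this second multiplicity can be removed without the parties ever meeting.

Given $k$ decision-makers, each with an arbitrary learning algorithm, we assign to every distribution one *canonical* predictor that serves each decision-maker almost as well as their own algorithm. Anyone can estimate it from private data, with no communication and no shared randomness. With $d$ outcomes and error $\varepsilon$, the sample size grows by a factor $\exp(O(\log^2(d\log k/\varepsilon)))$. In particular, any finite set of models has a canonical reconciliation for all decision-makers with $K$ actions at once, learnable from a number of samples quasi-polynomial in $d$, $K$ and $1/\varepsilon$.

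## 1 Introduction

Suppose a hospital holds two equally accurate diagnostic models that recommend different treatments for many patients. Du, Ngo and Wu (2024) propose ReDCal, which patches the models until their recommendations agree up to a margin, while controlling the loss of each downstream decision-maker.

Now suppose a second hospital holds the same models and serves the same population, but has its own validation data. It also runs ReDCal. The two hospitals may then recommend opposite treatments for every patient, however much data they have (Section 2.3). They could meet and reconcile again, but a third hospital would reopen the dispute.

To resolve multiplicity, we need a procedure whose output is essentially determined by the population. For squared error alone this can be done by averaging many trained models. Decision losses are not convex in the forecast, so averaging can harm decision-makers. The predictors that harm nobody form a non-convex set, and independent parties must somehow choose the same point in it.

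We show that they can. The only convention they need, beyond the algorithm and its inputs, is an arbitrary ordering of the feature space.

**Overview of Paper.**

- In Section 2, we formulate agreement between independent runs. We show that patching and averaging both fail, and that agreement on actions without a margin is impossible.
- In Section 3.1, we construct the canonical predictor. We treat the ordered population as a time axis and run an online forecaster along it. A recursive rounding scheme limits the growth of estimation errors.
- In Section 3.2, we give the main result (Theorem 3.5): independent parties can all learn this predictor, under any distribution.
- In Section 4, we cover the infinite family of all decision-makers with $K$ actions.

### 1.1 Related Work

**Model multiplicity.** The phenomenon was described by Breiman (2001) and Marx et al. (2020). Roth et al. (2023), Du et al. (2024) and Haghighat et al. (2026) reconcile models that are processed together. Closest to our goal, Eaton et al. (2026) bound the disagreement of independently trained models for a single strongly convex loss, by comparing them with their midpoint. We ask for the same kind of agreement while serving exponentially many non-convex losses.

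**Replicability.** Replicable algorithms (Impagliazzo et al., 2022) agree across samples by sharing a random seed. Fixing the seed in advance loses the guarantee, because each seed can fail on some distributions. Hopkins et al. (2025) show that shared randomness is necessary even for classifiers to agree on most points. Our result shows that it is unnecessary for forecasts.

**Calibration and omniprediction.** One predictor can serve many losses (Zhao et al., 2021; Gopalan et al., 2022; Okoroafor et al., 2025), and it can be deterministic (Gibbs and Tibshirani, 2025; Noarov and Roth, 2026). These guarantees concern a single run. Rivkin et al. (2026) show that no finite sample suffices for all proper losses with three outcomes and two models, so some bound on the family of decision-makers is needed.

**Techniques.** Our pool extends the quasi-arithmetic pool of Neyman and Roughgarden (2021) to several losses. Combining such a forecast with exponential weights is standard in approachability and defensive forecasting (Blackwell, 1956; Chernov and Vovk, 2009). We take the smoothing of forecasts from Rivkin et al., the restriction of forecasts at atoms from Noarov and Roth, and the averaging of benchmark learners from bagging (Breiman, 1996). Our rounding combines shifted grids (Saks and Zhou, 1999) with exponential shifts (Miller et al., 2013). The new ingredient is a recursion in which an individual's position in the population replaces the random shift.

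## 2 Problem Formulation

**Notation.** Labels are one-hot vectors $y\in\{e_1,\dots,e_d\}$ with $d\ge2$, and $\Delta$ is the probability simplex. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the $\ell_\infty$ norm. We take the feature space to be $\mathbb R$. Every standard Borel space embeds in $\mathbb R$, and the embedding is the ordering convention mentioned above. All maps are measurable.

For a distribution $\mathcal D$ on pairs $(x,y)$, let $f^*(x)=\mathbb E[y\mid x]$. Let $F$ be the distribution function of $x$, and let $\mu(x)$ be the mass of the point $x$. Let $x_u=\inf\{x:F(x)\ge u\}$. For uniform $u\in(0,1)$, the point $x_u$ has the law of $x$, and
$$u\le F(x_u)\le u+\mu(x_u).\tag{1}$$
Throughout, $0<\alpha\le\varepsilon\le 1/2$. The parameter $\varepsilon$ controls harm and $\alpha$ controls disagreement.

### 2.1 Downstream Decision-Making Tasks and Loss Functions

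**Definition 2.1 (Decision-maker).** A decision-maker is a nonempty compact set $\mathcal A\subset[0,1]^d$ of actions, where action $a$ has loss $\langle y,a\rangle$. Given a forecast $p\in\Delta$, they take a best response $\ell(p)\in\arg\min_{a\in\mathcal A}\langle p,a\rangle$. We write $H(p)=\langle p,\ell(p)\rangle$.

Half the Brier score $\|p-y\|_2^2$ is one example, with one action for each $p$.

A party holding a predictor $g:\mathbb R\to\Delta$ publishes $(1-\alpha)g(x)+\alpha Z$, where $Z$ is uniform on $\Delta$ and drawn privately. Define
$$\tilde\ell(v)=\mathbb E\,\ell((1-\alpha)v+\alpha Z),\qquad \tilde H(v)=\frac{\mathbb E\,H((1-\alpha)v+\alpha Z)}{1-\alpha}.$$
The decision-maker's expected loss is $L(g)=\mathbb E\langle y,\tilde\ell(g(x))\rangle$.

There are $k\ge3$ decision-makers, indexed by $i$, with repetitions allowed. Each has a possibly randomized learning algorithm $A_i$ that maps $m$ samples to a policy $\mathbb R\to\mathcal A_i$. For instance, $A_i$ might follow whichever of two given models does better for $i$ on the sample.

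**Definition 2.2 (Benchmark).** The benchmark $b_i(x)\in\operatorname{conv}\mathcal A_i$ is the expectation, over the sample and the coins of $A_i$, of the action that $A_i$ assigns to $x$.

The expected loss of $A_i$ is therefore $\mathbb E\langle y,b_i(x)\rangle$.

### 2.2 Agreement

Following Du et al., forecasts $p,p'$ *disagree with margin $\theta$* for a decision-maker if $\langle p,\ell(p')-\ell(p)\rangle>\theta$, or if this holds with $p$ and $p'$ exchanged. Since $\ell(p')$ is optimal for $p'$,
$$\langle p,\ell(p')-\ell(p)\rangle\le\langle p-p',\ell(p')-\ell(p)\rangle\le|p-p'|.\tag{2}$$
It is thus enough to make the forecasts of independent runs close.

### 2.3 Limitations of Prior Works

Consider two outcomes and the zero-one loss, and identify a forecast with the probability of outcome 1.

**Patching.** Take one individual, a fair label, and models $f_1=0.1$ and $f_2=0.9$. Run ReDCal with a margin below $0.8$ on a sample of odd size and label frequency $\hat p$. It returns $(\hat p,0.9)$ if $\hat p>1/2$, and $(0.1,\hat p)$ otherwise. With probability $1/2$, two independent runs fall on opposite sides. Their corresponding outputs then disagree with every margin below $0.8$.

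**Averaging.** Take two equally likely individuals, both with outcome 1. The models $(0.6,0)$ and $(0,0.6)$ each have loss $1/2$. Their average has loss $1$.

**Removing the margin.** The margin cannot be dropped, even for continuous features. The following is a variant, valid for every feature distribution, of the fixed-point obstruction of Hopkins et al.

**Theorem 2.3.** Fix any feature distribution, sample size and randomized learner. There is a conditional label distribution under which the learner's expected zero-one loss and the probability that two independent runs lead to different actions sum to $1$.

One of the two constant models $0$ and $1$ has loss at most $1/2$. So a learner that is always within $\varepsilon$ of both has, on some instance, runs that differ in action with probability at least $1/2-\varepsilon$.

*Proof.* Let $P_f(x)$ be the probability that a run leads to action 1 at $x$ when outcome 1 has conditional probability $f$. The $[0,1]$-valued functions form a convex, compact, metrizable set in the weak topology of $L^2$.

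The density of the sample is a product of factors $f(x_t)$ or $1-f(x_t)$ in separate variables. Testing against product functions shows that it depends weakly continuously on $f$. Hence weak convergence of $f$ implies pointwise, and thus weak, convergence of $P_f$.

The Schauder–Tychonoff theorem gives an $f$ with $f=1-P_f$. For this $f$, the loss is $\mathbb E[P_f^2+(1-P_f)^2]$ and the probability of different actions is $\mathbb E[2P_f(1-P_f)]$. ∎

## 3 Reconcile Without Communication

### 3.1 The Reconcile Procedure

The procedure has three parts: a forecast that protects a weighted average of the decision-makers, a stable way to round their running losses, and a recursion that chooses the weights. Proofs are in Appendix A. Set
$$\eta=\frac{\ln k}{\varepsilon},\qquad J=\Big\lceil\log_2\frac{\ln k}{\varepsilon^2}\Big\rceil,\qquad h_j=2^{j-J},\qquad\gamma=\frac{\varepsilon h_0}{J}.$$

**Pooling.** For $z\ge0$ with $|z|\le1$, let $\Delta_z=\{v\in\Delta:v\ge z\}$.

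**Definition 3.1 (Pool).** For a probability vector $\lambda$ on $[k]$ and vectors $b_i\in\operatorname{conv}\mathcal A_i$, let
$$\operatorname{Pool}(\lambda,b,z)=\arg\max_{v\in\Delta_z}\ \sum_i\lambda_i\big(\tilde H_i(v)-\langle v,b_i\rangle\big)-\frac\alpha2\|v\|_2^2 .$$
The objective is strongly concave, so the maximizer is unique.

**Lemma 3.2.** Let $v=\operatorname{Pool}(\lambda,b,z)$ and $v'=\operatorname{Pool}(\lambda',b',z')$.

1. For every $p\in\Delta_z$, we have $\sum_i\lambda_i\langle p,\tilde\ell_i(v)-b_i\rangle\le3\alpha$.
2. If $\omega=|\lambda-\lambda'|+\max_i\|b_i-b_i'\|+|z-z'|$, then $|v-v'|\le6\sqrt{d\omega/\alpha}$.

Part 1 suggests walking through the population in order and giving more weight to whoever has been harmed so far. After $2^J$ steps, nobody is harmed by much. However, an estimation error at one step changes the next weights, which changes the next losses, and so on. The error can be multiplied $2^J$ times. We arrange the walk so that it is multiplied only $J$ times.

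**Rounding.** The vector of average losses so far lies in the compact convex set
$$S=\operatorname{conv}\big\{(\langle y,\tilde\ell_i(v)\rangle)_{i\in[k]}: v\in\Delta,\ y\in\{e_1,\dots,e_d\}\big\}\subset[0,1]^k .$$

**Lemma 3.3.** There are an integer $N\le(d\ln k\cdot\ln(e/\alpha)/\varepsilon)^{O(1)}$, a set $S_0\subset S$ with at most $e^N$ elements, and maps $R_r:S\to S_0$ for $r\in[0,1)$, such that for all $s,s'\in S$:

1. $\|R_r(s)-s\|\le\gamma$ for every $r$.
2. The map $r\mapsto R_r(s)$ is a step function with at most $N$ jumps.
3. The set $\{r:R_r(s)\ne R_r(s')\}$ has length at most $N\|s-s'\|$.

These maps are fixed once and work for every distribution. Fix also a point $s_0\in S_0$, and set
$$M=\lceil NJ/\varepsilon\rceil,\qquad W=(M+N+1)^J,\qquad\tau=\frac{\alpha^2}{100\,dW}.$$

**Recursion.** We use a fixed tree of half-open intervals. The root $[0,1)$ has level $J$, and leaves have level $0$. A node $I$ of level $j+1$ has $M+1$ children: its left half $I^0$, and $M$ equal parts $I^1,\dots,I^M$ of its right half. Write $\operatorname{leaf}(u)$ for the leaf containing $u$.

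Each node has an elapsed time $t_I$. It is $0$ at the root, and
$$t_{I^0}=t_I,\qquad t_{I^l}=t_I+h_j\quad(l\ge1).$$
Thus a node of level $j$ lasts for time $h_j$, and the $M$ right children run in parallel. All elapsed times are at most $1$.

A *table* $T$ assigns a loss vector $T(I,s)\in S$ to each leaf $I$ and state $s\in S_0$.

> **Algorithm 1: Plan$(I,s)$**, given a table $T$
>
> 1. If $I$ is a leaf, return the constant function $s$ on $I$. Otherwise let $j+1$ be its level.
> 2. On $I^0$, set $\pi=\text{Plan}(I^0,s)$.
> 3. Set $a=\operatorname{avg}_{u\in I^0}T(\operatorname{leaf}(u),\pi(u))$ and $s'=(t_Is+h_ja)/(t_I+h_j)$.
> 4. For $u\in I^l$ with $l\ge1$, let $r(u)\in[0,1)$ be the relative position of $u$ in the whole right half of $I$. Set $\pi(u)=\text{Plan}(I^l,R_{r(u)}(s'))(u)$.
>
> **Output:** $\pi:I\to S_0$.

In step 4, a small change in $s'$ moves only the boundaries between the recursive calls in use. Each call receives a rounded state and is computed on a whole child, so the change does not propagate inside it.

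A boundary may pass through an individual of large mass. We handle this by forcing the forecast toward the truth as the mass grows. Let
$$z(x)=\frac{\mu(x)f^*(x)}{\max\{\mu(x),\tau\}}.$$
Then $f^*(x)\in\Delta_{z(x)}$ always, and $\Delta_{z(x)}=\{f^*(x)\}$ when $\mu(x)\ge\tau$.

> **Algorithm 2: Canonical Reconcile**, given $\mathcal D$ and benchmarks $b$
>
> 1. For each node $I$, let $\beta(I)=\operatorname{avg}_{u\in I}(\langle f^*(x_u),b_i(x_u)\rangle)_{i\in[k]}$.
> 2. Set $c_{[0,1)}=0$. For $I$ of level $j+1$, set $c_{I^0}=c_I$ and $c_{I^l}=c_I+h_j\beta(I^0)$ for $l\ge1$.
> 3. For each leaf $I$ and $s\in S_0$, set
> $$\lambda_{I,s}=\operatorname{softmax}(\eta(t_Is-c_I)),\qquad v_{I,s}(x)=\operatorname{Pool}(\lambda_{I,s},b(x),z(x)),$$
> $$T(I,s)=\operatorname{avg}_{u\in I}\big(\langle f^*(x_u),\tilde\ell_i(v_{I,s}(x_u))\rangle\big)_{i\in[k]}.$$
> 4. Let $\pi=\text{Plan}([0,1),s_0)$. Extend $\pi$ and $\operatorname{leaf}$ to $u=1$ from the left.
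>
> **Output:** $g_{\mathcal D}(x)=v_{\operatorname{leaf}(u),\pi(u)}(x)$, where $u=F(x)$.

**Theorem 3.4.** The procedure has the following properties.

1. For any table, $[0,1)$ splits into at most $W$ intervals, called *pieces*, on which $\operatorname{leaf}$ and $\pi$ are constant. The leaves on which $\pi$ is not constant have total length at most $\varepsilon$.
2. If all entries of two tables are within $\omega$ in $\|\cdot\|$, their plans differ on a set of length at most $(N+2)^J\omega$.
3. For every $\mathcal D$ and every $i$, we have $L_i(g_{\mathcal D})\le\mathbb E\langle y,b_i(x)\rangle+9\varepsilon$.

### 3.2 Finite Sample Analysis

A party splits its data into $n_1$ batches of size $m$ and $n_2$ further samples. It runs every $A_i$ on every batch and averages the resulting policies to get $\hat b_i$. It then runs Algorithm 2 with $\hat b$ and the empirical distribution of the $n_2$ samples. Call the output $\hat g$.

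**Theorem 3.5 (Main theorem).** Let $Q=(d\ln k/\varepsilon)^J$ and $\delta\in(0,1)$. There are $n_1,n_2$ with total sample size
$$n\le m\,(Q/\alpha)^{O(1)}\ln(2/\delta)$$
such that, for every $\mathcal D$, the following hold with probability at least $1-\delta$.

1. The output is close to the canonical predictor: $\mathbb E_x|\hat g(x)-g_{\mathcal D}(x)|\le\alpha$.
2. Every decision-maker does almost as well as with their own algorithm:
$$L_i(\hat g)\le\mathbb E\langle y,b_i(x)\rangle+10\varepsilon\qquad\text{for all }i\in[k].$$

The proof is in Appendix B. By part 1, the published forecasts of any two successful runs are at expected distance at most $4\alpha$. By (2) and Markov's inequality, the probability that they disagree with margin $\theta$ on a random individual is at most $4\alpha/\theta$. This bound covers all decision-makers simultaneously, including those outside the list.

**Remark 3.6.** For small $k$, we may take $S=[0,1]^k$ and round each coordinate on a shifted grid. Lemma 3.3 then holds with $N=(k/\varepsilon)^{O(1)}$. The same proof gives sample size $m\,(d/\alpha)^{O(1)}(k/\varepsilon)^{O(J)}\ln(2/\delta)$.

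## 4 All Decision-Makers with Few Actions

A forecaster often does not know who will use its predictions. The weak dependence on $k$ lets it protect every decision-maker with at most $K$ actions. We assume that each breaks ties by a fixed order on its actions.

**Theorem 4.1.** Let $\mathcal F$ be a finite set of models $\mathbb R\to\Delta$, and let $\alpha=\varepsilon$. There is a learner using
$$\ln(2|\mathcal F|)\,\ln(2/\delta)\,\exp\big(O(\ln^2(dK/\varepsilon))\big)$$
samples, and for each $\mathcal D$ a predictor $g_{\mathcal D}$, such that with probability at least $1-\delta$:

1. $\mathbb E_x|\hat g(x)-g_{\mathcal D}(x)|\le\varepsilon$.
2. The published forecast has Brier score at most that of the best model in $\mathcal F$, plus $O(\varepsilon)$.
3. Every decision-maker with at most $K$ actions has $L(\hat g)\le\min_{f\in\mathcal F}\mathbb E\langle y,\ell(f(x))\rangle+O(\varepsilon)$.

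The proof is in Appendix C. For the setting of Du et al., take $\mathcal F=\{f_1,f_2,(f_1+f_2)/2\}$. If the two models are equally accurate, part 2 improves their Brier score by at least $\frac14\mathbb E\|f_1-f_2\|_2^2-O(\varepsilon)$.

## 5 Conclusion

Parties who share neither data nor random bits can reach nearly the same forecasts while serving a large family of decision-makers. Our sample bound is quasi-polynomial, and we do not know whether a polynomial bound is possible. The result is statistical: the rounding maps use exponentially large nets, and we make no claim of computational efficiency. The canonical predictor depends on the chosen ordering of individuals, and we do not claim that it is calibrated.

## A Proofs of Section 3.1: The Reconcile Procedure

We first record what smoothing provides.

**Lemma A.1.** For any decision-maker, any $v,p\in\Delta$ and any $b\in\operatorname{conv}\mathcal A$:

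- (a) $\|\tilde\ell(v)-\tilde\ell(p)\|\le(d/\alpha)|v-p|$.
- (b) $\langle v,\tilde\ell(v)-b\rangle\le2\alpha$.
- (c) $\langle\tilde\ell(p),p-v\rangle\le\tilde H(p)-\tilde H(v)\le\langle\tilde\ell(v),p-v\rangle$.

*Proof.* Write $\tilde v=(1-\alpha)v+\alpha Z$, and define $\tilde p$ with the same $Z$.

(a) The point $\tilde v$ is uniform on $\Delta_{(1-\alpha)v}$, a copy of $\Delta$ scaled by $\alpha$. If $|v-p|<2\alpha$, this set meets $\Delta_{(1-\alpha)p}$ in a copy scaled by at least $\alpha-|v-p|/2$. So the laws of $\tilde v$ and $\tilde p$ have total variation distance at most $1-(1-|v-p|/(2\alpha))_+^{d-1}\le(d/\alpha)|v-p|$.

(b) We have $\langle\tilde v,\ell(\tilde v)-b\rangle\le0$ and $|v-\tilde v|\le2\alpha$.

(c) We have $H(\tilde p)\le\langle\tilde p,\ell(\tilde v)\rangle=H(\tilde v)+(1-\alpha)\langle p-v,\ell(\tilde v)\rangle$. Take expectations for the upper bound. Exchange $p$ and $v$ for the lower bound. ∎

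### A.1 Proof of Lemma 3.2

By Lemma A.1(a) and (c), the derivative of $\tilde H_i$ at $v$ in direction $p-v$ is $\langle\tilde\ell_i(v),p-v\rangle$. Optimality of $v$ gives
$$\sum_i\lambda_i\langle p-v,\tilde\ell_i(v)-b_i\rangle\le\alpha\langle v,p-v\rangle\le\alpha.$$
Adding Lemma A.1(b) proves part 1.

For part 2 we may assume $\omega\le1$. The two objectives $G,G'$ differ by at most $2\omega$ on $\Delta$, and each is $2$-Lipschitz in $|\cdot|$. Since $\Delta_z=z+(1-|z|)\Delta$, there are $p\in\Delta_z$ within $2\omega$ of $v'$ and $p'\in\Delta_{z'}$ within $2\omega$ of $v$. Then
$$G(p)\ge G'(v')-6\omega\ge G'(p')-6\omega\ge G(v)-12\omega .$$
Strong concavity gives $\frac\alpha2\|p-v\|_2^2\le12\omega$. Hence $|v-v'|\le2\omega+\sqrt{24d\omega/\alpha}\le6\sqrt{d\omega/\alpha}$. ∎

### A.2 Proof of Lemma 3.3

**Small nets.** We use Maurey's sampling argument. Let $0<\xi\le1$. By Hoeffding's inequality and a union bound over coordinates, each point of $S$ is within $\xi/2$ of an average of $O(\xi^{-2}\ln k)$ generators of $S$. Move the forecast $v$ in each generator to an $(\alpha\xi/(2d))$-net of $\Delta$. By Lemma A.1(a), this costs another $\xi/2$. So $S$ contains a $\xi$-net whose size has logarithm at most
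$$\Lambda(\xi)=O\big(\xi^{-2}\,d\ln k\cdot\ln(d/(\alpha\xi))\big).$$

**A few separating features.** Take such a $(\gamma/10)$-net $C$. Put $\rho=10(\ln|C|+3)/\gamma$ and $\xi=1/(20\rho)$. For independent exponential variables $E_c$ of rate $\rho$, define the $1$-Lipschitz function
$$\Phi(s)=\max_{c\in C}\,(E_c-\|s-c\|).$$
Let $\Phi^{\rm loc}(s)$ be the same maximum restricted to $\|s-c\|\le\gamma/5$. With probability at least $1-e^{-3}$, every $E_c$ is at most $\gamma/10$, and then $\Phi=\Phi^{\rm loc}$.

The variable $\Phi^{\rm loc}(s)$ falls in a given interval of length $8\xi$ with probability at most $8\xi\rho=0.4$. To see this, condition on which terms of the maximum reach the left endpoint. If any does, memorylessness shows that it passes the right endpoint with probability at least $e^{-8\xi\rho}$.

If $\|s-s'\|>\gamma/2$, then $\Phi^{\rm loc}(s)$ and $\Phi^{\rm loc}(s')$ are independent. Therefore
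$$\Pr\big[|\Phi(s)-\Phi(s')|\le4\xi\big]\le0.4+e^{-3}<1/2 .$$
Take $N_0=O(\Lambda(\xi))$ independent copies of $\Phi$, and apply a union bound over pairs in a $\xi$-net. Some realization $\mathbf\Phi:S\to\mathbb R^{N_0}$ separates by more than $4\xi$ every pair of net points at distance more than $\gamma/2$. Fix it. Its coordinates are $1$-Lipschitz and $\xi\le\gamma/4$, so for all $s,s'\in S$,
$$\|\mathbf\Phi(s)-\mathbf\Phi(s')\|\le2\xi\quad\Longrightarrow\quad\|s-s'\|\le\gamma.\tag{3}$$

**Rounding the features.** For each integer vector $o$ within distance $1$ of $\mathbf\Phi(S)/\xi$, fix $s_o\in S$ with $\|\mathbf\Phi(s_o)/\xi-o\|\le1$. These points form $S_0$, which has at most $(1/\xi+3)^{N_0}$ elements. Let
$$R_r(s)=s_o,\qquad o=\lfloor\mathbf\Phi(s)/\xi+(r,\dots,r)\rfloor.$$
Part 1 follows from (3). Each coordinate of $o$ jumps at most once as $r$ ranges over $[0,1)$. For two inputs $s,s'$, that coordinate differs on a set of $r$ of length at most $\|s-s'\|/\xi$. Thus $N=\lceil N_0/\xi\rceil$ satisfies parts 2 and 3 and the bound on $|S_0|$. Since $1/\gamma\le(\ln k/\varepsilon)^{O(1)}$, it has the stated size. ∎

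### A.3 Proof of Theorem 3.4

Call a right child *cut* if $R_{r(u)}(s')$ is not constant on it. In any call, at most $N$ of the $M$ right children are cut. The right half splits into at most $M+N$ intervals, on each of which the plan is a restriction of one recursive call.

**Pieces.** Each level multiplies the bound on the number of pieces by $M+N+1$. It adds at most $N/M\le\varepsilon/J$ to the bound on the fraction of length covered by non-constant leaves. This proves part 1.

**Stability.** Let $\nu_j$ be the largest fraction of $I$ on which the two versions of $\text{Plan}(I,s)$ differ, over nodes $I$ of level $j$ and states $s\in S_0$. Then $\nu_0=0$.

Consider a call at level $j+1$. The two values of $a$ in step 3 differ by at most $\nu_j+\omega$, and so do the two values of $s'$. By Lemma 3.3, the rounded states differ on at most a fraction $N(\nu_j+\omega)$ of the right half.

Elsewhere in that half, both plans use a call with the same child and state. There are at most $M+N\le2M$ such calls, and each contributes a fraction at most $\nu_j/M$. The left half has disagreement fraction at most $\nu_j$. Hence
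$$\nu_{j+1}+\omega\le(N+2)(\nu_j+\omega),$$
which proves part 2.

**Loss.** Let $\Psi(w)=\eta^{-1}\ln\sum_ie^{\eta w_i}$. This function is convex and $1$-Lipschitz in $\|\cdot\|$. For a node $I$ of level $j$ and $s\in S_0$, put $w=t_Is-c_I$ and
$$\operatorname{reg}(I,s)=\operatorname{avg}_{u\in I}T\big(\operatorname{leaf}(u),\text{Plan}(I,s)(u)\big)-\beta(I)\in[-1,1]^k.$$
We claim that
$$\Psi\big(w+h_j\operatorname{reg}(I,s)\big)\le\Psi(w)+h_j\varepsilon_j,\qquad\text{where }\varepsilon_j=4\varepsilon+2j\varepsilon/J.\tag{4}$$

At a leaf, Lemma 3.2 with $p=f^*(x_u)$ gives $\langle\lambda_{I,s},\operatorname{reg}(I,s)\rangle\le3\alpha$. Since $\lambda_{I,s}=\operatorname{softmax}(\eta w)$, Hoeffding's lemma bounds the increase of $\Psi$ by $3\alpha h_0+\eta h_0^2/2\le4\varepsilon h_0$.

Now let $I$ have level $j+1$, and put $w'=w+h_j\operatorname{reg}(I^0,s)$. By induction, $\Psi(w')\le\Psi(w)+h_j\varepsilon_j$. The definitions give $w'=t_{I^l}s'-c_{I^l}$ for every $l\ge1$.

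Let $\operatorname{reg}_l$ be the average of $T(\operatorname{leaf}(u),\pi(u))$ over $I^l$, minus $\beta(I^l)$. If $I^l$ is not cut, its plan is one call whose starting vector is within $\gamma$ of $w'$. Induction then gives
$$\Psi(w'+h_j\operatorname{reg}_l)\le\Psi(w')+h_j\varepsilon_j+2\gamma.$$
If $I^l$ is cut, the left side is at most $\Psi(w')+h_j$.

The mean of the vectors $w'+h_j\operatorname{reg}_l$ over $l\in[M]$ is $w+h_{j+1}\operatorname{reg}(I,s)$. By convexity,
$$\Psi\big(w+h_{j+1}\operatorname{reg}(I,s)\big)\le\Psi(w)+2h_j\varepsilon_j+2\gamma+h_jN/M\le\Psi(w)+h_{j+1}\varepsilon_{j+1}.$$
This proves (4).

At the root, $w=0$ and $\Psi(0)=\varepsilon$. Since $\Psi$ dominates each coordinate, every coordinate of $\operatorname{reg}([0,1),s_0)$ is at most $7\varepsilon$.

It remains to pass from the table to the actual loss. Let $V(u)=v_{\operatorname{leaf}(u),\pi(u)}(x_u)$. On a leaf where $\pi$ is constant, the table entry is exactly the average loss of $V$. By part 1,
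$$\int_0^1\langle f^*(x_u),\tilde\ell_i(V(u))\rangle\,du\le\mathbb E\langle y,b_i(x)\rangle+8\varepsilon .$$
If $\mu(x_u)\ge\tau$, then $g_{\mathcal D}(x_u)=f^*(x_u)=V(u)$. Otherwise (1) gives $g_{\mathcal D}(x_u)=V(u)$ unless $u$ is within $\tau$ of the right end of its piece. The exceptions have total length at most $W\tau\le\varepsilon$. This proves part 3. ∎

## B Proofs of Section 3.2: Finite Sample Analysis

Call a quantity *moderate* if it is at most $(Q/\alpha)^{O(1)}$, with an absolute exponent. Write $\lesssim$ for inequality up to a moderate factor. We have $\ln^J(e/\alpha)\le J^Je/\alpha$ and $J^J\le Q^{O(1)}$. Hence $(N+2)^J$, $W$ and $1/\tau$ are moderate. So is the reciprocal length of any node, which is at most $(2M)^J$.

Hats denote quantities computed by the learner. Let $\zeta\in(0,1)$ be an accuracy to be chosen at the end, and put $\operatorname{err}(x)=\max_i\|\hat b_i(x)-b_i(x)\|$. Let $\mathcal G$ consist of the following $[0,1]$-valued functions of $(x,y)$:

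- the constant $1$, the coordinates of $y$, and $\operatorname{err}(x)$;
- all functions $\langle y,b_i(x)\rangle$;
- all functions $\langle y,\tilde\ell_i(v_{I,s}(x))\rangle$, using the population forecasts $v_{I,s}$.

These functions do not depend on the last $n_2$ samples, and $\ln|\mathcal G|$ is moderate.

**Lemma B.1.** There are $n_1,n_2\lesssim\zeta^{-3}\ln(2/\delta)$ such that, with probability at least $1-\delta$, we have $\mathbb E\operatorname{err}(x)\le\zeta$ and
$$\big|(\hat{\mathbb E}-\mathbb E)[\varphi\,\mathbf 1\{x\in U\}]\big|\le\zeta\tag{5}$$
for every $\varphi\in\mathcal G$ and every open or closed left half-line $U$, including $\mathbb R$.

*Proof.* For fixed $x$, Hoeffding's lemma bounds the mean of $\operatorname{err}(x)$ over the batches by $\sqrt{\ln(2kd)/(2n_1)}$. Changing one batch and its coins changes $\mathbb E_x\operatorname{err}(x)$ by at most $1/n_1$. McDiarmid's inequality gives the first claim.

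For (5), take the open and closed half-lines ending at the quantiles $x_{j\zeta/2}$, together with $\emptyset$ and $\mathbb R$. Every $U$ lies between two of these whose difference has mass at most $\zeta/2$. As $\varphi\ge0$, accuracy $\zeta/2$ on these $O(1/\zeta)$ sets suffices. Apply Hoeffding's inequality and a union bound. ∎

Assume this event from now on. The next lemma allows for empirical and true quantiles being different.

**Lemma B.2.** For $\varphi\in\mathcal G$, let $\Gamma(u)=\int_0^u\mathbb E[\varphi\mid x=x_t]\,dt$. Define $\hat\Gamma$ in the same way from the empirical distribution and its quantiles. Then $|\hat\Gamma(u)-\Gamma(u)|\le2\zeta$ for all $u\in[0,1]$.

*Proof.* By continuity, assume $0<u<1$. Write $u=(1-\theta)F(x_u-)+\theta F(x_u)$ with $\theta\in[0,1]$. Then
$$\Gamma(u)=(1-\theta)\,\mathbb E[\varphi\mathbf 1\{x<x_u\}]+\theta\,\mathbb E[\varphi\mathbf 1\{x\le x_u\}].$$
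Replacing $\mathbb E$ by $\hat{\mathbb E}$ on the right gives $\hat\Gamma(u')$, where $u'=(1-\theta)\hat F(x_u-)+\theta\hat F(x_u)$. By (5), both $|\hat\Gamma(u')-\Gamma(u)|$ and $|u'-u|$ are at most $\zeta$. Finally, $\hat\Gamma$ is $1$-Lipschitz. ∎

### B.1 Proof of Theorem 3.5

**Weights and pools.** We have $\hat{\mathbb E}\operatorname{err}\le2\zeta$. The empirical average of a nonnegative function over a node is at most its empirical mean divided by the node's length. Together with Lemma B.2, this gives $\|\hat\beta(I)-\beta(I)\|\lesssim\zeta$. Hence $\|\hat c_I-c_I\|\lesssim\zeta$, and
$$|\hat\lambda_{I,s}-\lambda_{I,s}|\le2\eta\|\hat c_I-c_I\|\lesssim\zeta.$$

By (5), the vector $q(x)=\mu(x)f^*(x)$ is estimated within $2d\zeta$ in $|\cdot|$ at every $x$. The map $q\mapsto q/\max\{|q|,\tau\}$ is $(2/\tau)$-Lipschitz, so $|\hat z(x)-z(x)|\lesssim\zeta$. Lemma 3.2 now gives, for all $I$, $s$ and $x$,
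$$|\hat v_{I,s}(x)-v_{I,s}(x)|\lesssim\sqrt{\zeta+\operatorname{err}(x)}.\tag{6}$$

**Tables and plans.** In the definition of $\hat T(I,s)$, replace $\hat v_{I,s}$ by $v_{I,s}$. By (6), Lemma A.1(a) and Jensen's inequality, the entry changes by $\lesssim\sqrt\zeta$. By Lemma B.2, the result differs from $T(I,s)$ by $\lesssim\zeta$. Both tables take values in $S$. So, by Theorem 3.4, the plans $\hat\pi$ and $\pi$ differ on a set of length $\lesssim\sqrt\zeta$.

**Predictors.** Call $u$ *good* if $\hat\pi(u)=\pi(u)$ and $u$ is farther than $\tau+\zeta$ from all endpoints of pieces of either plan. The second condition excludes length at most $8W(\tau+\zeta)$.

Suppose $u$ is good and $\mu(x_u)<\tau$. By (1) and (5), the points $F(x_u)$ and $\hat F(x_u)$ lie in the same pieces as $u$. So $\hat g$ and $g_{\mathcal D}$ use the same pair $(I,s)$ at $x_u$, and (6) bounds their difference.

If $\mu(x_u)\ge\tau$, then $v_{I,s}(x_u)=g_{\mathcal D}(x_u)$ for every pair $(I,s)$, so (6) applies again. At all remaining $u$, the difference is at most $2$. Integrating,
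$$\mathbb E|\hat g-g_{\mathcal D}|\le16W\tau+(Q/\alpha)^{O(1)}\sqrt\zeta.$$
The first term equals $0.16\,\alpha^2/d$. A choice of $\zeta$ with moderate reciprocal makes the total at most $\alpha^2/d$. This proves part 1, and Lemma B.1 gives the sample bound.

Finally, Lemma A.1(a) gives $L_i(\hat g)\le L_i(g_{\mathcal D})+\alpha$. Part 2 follows from Theorem 3.4. ∎

## C Proof of Theorem 4.1

Put $\kappa=\varepsilon^3/d$. List the Brier decision-maker and all $K\times d$ loss matrices with entries on a $\kappa$-grid of $[0,1]$. Then $\ln k=O(dK\ln(d/\varepsilon))$ and $Q=\exp(O(\ln^2(dK/\varepsilon)))$.

**Benchmarks.** The Brier decision-maker minimizes empirical risk over $\mathcal F$. Each other listed decision-maker minimizes its empirical loss over the policies
$$x\mapsto\text{the first index }a\in[K]\text{ minimizing }\langle w_a,f(x)\rangle,\qquad f\in\mathcal F,\quad w\in\mathbb R^{K\times d}.$$
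On $m$ points, such a policy is determined by $f$ and the signs of at most $mK^2$ linear functions of $w$. Counting faces of a hyperplane arrangement gives at most $|\mathcal F|\,(O(mK^2))^{dK}$ labelings. By symmetrization and Massart's finite-class bound, all these learners have expected excess loss at most $\varepsilon$ for
$$m=O\big(\varepsilon^{-2}(dK\ln(dK/\varepsilon)+\ln|\mathcal F|)\big).$$
Theorem 3.5 now gives the sample bound and parts 1 and 2.

**Decision-makers off the grid.** Take any decision-maker with at most $K$ actions, repeating actions if needed. Mark with primes a listed one whose entries are within $\kappa$. The policy class contains the first decision-maker's best response to every $f\in\mathcal F$. So
$$L'(\hat g)\le\min_{f\in\mathcal F}\mathbb E\langle y,\ell(f(x))\rangle+O(\varepsilon).$$
It remains to show that $|\langle p,\tilde\ell(v)-\tilde\ell'(v)\rangle|=O(\varepsilon)$ for all $p,v\in\Delta$.

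Put $t=\varepsilon^2/d$. By Lemma A.1(a) and (c), the number $\langle p-v,\tilde\ell(v)\rangle$ is within $4\varepsilon$ of
$$\frac{\tilde H(v+t(p-v))-\tilde H(v)}t,$$
and the same holds with primes. Since $|\tilde H-\tilde H'|\le2\kappa$, the two quotients differ by at most $4\kappa/t=4\varepsilon$.

By Lemma A.1(b), $\langle v,\tilde\ell(v)\rangle$ lies in $[H(v),H(v)+2\varepsilon]$, and likewise with primes. Also $|H-H'|\le\kappa$. Adding the two estimates proves the claim. Hence $L(\hat g)\le L'(\hat g)+O(\varepsilon)$, which gives part 3. ∎
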